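\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\one}{\mathbf{1}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Cw}{C_{\mathcal{W},\alpha}}
\newcommand{\IR}{I_\alpha^{\mathrm{R}}}
\newcommand{\tg}{\tilde g}

\title{A Quasi-Newton Algorithm for the Petz-Augustin Capacity\\ with Convergence Exponent $\min\{3,\,1+1/\alpha\}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a deterministic algorithm for the Petz-Augustin capacity $\Cw$ of a classical-quantum channel with $n$ inputs, for any fixed order $\alpha\in(0,1)$. After $T$ gradient evaluations, its error is at most $e^{(1/\alpha-1)\Cw}\,T^{-\min\{3,1+1/\alpha\}}$, up to a constant depending on $\alpha$ and factors polylogarithmic in $n$ and $T$. The bound does not involve the output dimension or the spectra of the output states. The previous exponents were $1.5/\alpha-1$ for $\alpha\ge1/2$, with the same exponential prefactor (Chu, Tseng, and Li, 2026), and $1$, without it. The algorithm splits the Hessian into a part that can be learned by rank-one updates and a part that is controlled by its entrywise nonnegativity. For $\alpha\le1/2$, we show that no deterministic gradient method has a larger exponent. For $\alpha>1/2$, we show the same for deterministic methods that treat inputs with identical gradient histories identically. Our guarantees count gradient evaluations; the work between evaluations is independent of the output dimension.
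\end{abstract}

\section{Introduction}
The capacity of a channel is the largest rate at which the decoding error can be made to vanish \cite{Shannon}, and the Blahut-Arimoto algorithm computes it with error $O(1/T)$ in $T$ iterations \cite{Arimoto72,Blahut}. How quickly the decoding error vanishes is governed by a family of capacities indexed by an order $\alpha$ \cite{Gallager}. For classical-quantum (CQ) channels these are the Petz-Augustin capacities. Orders in $[1/2,1)$ give the random-coding exponent \cite{LiYang,Renes}, and all orders in $(0,1)$ enter the sphere-packing exponent \cite{Dalai}.

Chu, Tseng, and Li \cite{CTL} proved non-asymptotic guarantees for computing these capacities. Their rates are $O(T^{1-1.5/\alpha})$ for $\alpha\in[1/2,1)$ and $O(1/T)$ for $\alpha\in(1/2,1)$. The rate $O(1/T)$ is now known for all $\alpha\in(0,1)$ \cite{ChuLi}. A natural next target would be the rate $T^{-2}$ of accelerated gradient methods. We show that, with the prefactor already present in the first bound of \cite{CTL}, the exponent can be made strictly larger than $2$ for every $\alpha\in(0,1)$.

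\subsection{Problem Formulation}
A CQ channel $\W$ assigns a $d\times d$ density matrix $\W(j)$ to each input $j\in\{1,\dots,n\}$, where $n\ge2$. Fix $\alpha\in(0,1)$ and write
\[
r=1/\alpha,\qquad \beta=\min\{1,r-1\},\qquad V_j=\W(j)^\alpha,\qquad M(x)=\sum_{j=1}^n x[j]V_j .
\]
The Petz-R\'enyi information of a distribution $p$ in the simplex $\Delta_n$ is
\[
\IR(p,\W)=\frac{\alpha}{\alpha-1}\log\tg(p),\qquad \tg(p)=\Tr[M(p)^r].
\]
Its maximum over $\Delta_n$ is the Petz-Augustin capacity $\Cw$ \cite{CGH}. Thus the convex function $\tg$ has minimum $\tg_\star=e^{-(r-1)\Cw}$ on $\Delta_n$.

A \emph{query} at $p\in\Delta_n$ returns the exact gradient, whose entries are $\nabla\tg(p)[j]=r\Tr[M(p)^{r-1}V_j]$. It costs $O(nd^2+d^3)$ operations. By homogeneity, it determines the value and gradient of $\tg$ on the whole ray through $p$.

\subsection{Main Results}
\subsubsection{A Faster Rate}
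\begin{theorem}\label{thm:main}
Fix $\alpha\in(0,1)$. There is a deterministic algorithm that, for every CQ channel and every $\varepsilon\in(0,1/2]$, makes
\[
O\big(\varepsilon^{-1/(2+\beta)}\log^5(n/\varepsilon)\big)
\]
queries and returns $p\in\Delta_n$ with $\tg(p)-\tg_\star\le\varepsilon$. The implied constant depends only on $\alpha$. Consequently, $T$ queries suffice for
\begin{equation}\label{eq:rate}
\Cw-\IR(p,\W)=\tilde O\Big(e^{(1/\alpha-1)\Cw}\;T^{-\min\{3,\,1+1/\alpha\}}\Big).
\end{equation}
\end{theorem}

Here $\tilde O$ hides constants depending on $\alpha$ and powers of $\log(nT)$. Table~\ref{tab} compares \eqref{eq:rate} with earlier bounds. Up to logarithms, it improves \cite[Corollary 4.4]{CTL} by the factor $T^{2-0.5/\alpha}\ge T$ throughout $[1/2,1)$. At $\alpha=0.9$, for example, the two exponents in \cite{CTL} are $2/3$ and $1$, and ours is $19/9$.

\begin{table}[ht]
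\centering
\begin{tabular}{llll}
\hline
Method & Orders & Prefactor & Rate\\ \hline
Universal fast gradient \cite{CTL} & $[1/2,1)$ & $e^{(1/\alpha-1)\Cw}$ & $T^{1-1.5/\alpha}$\\
Blahut-Arimoto type \cite{CTL} & $(1/2,1)$ & $1$ & $T^{-1}$\\
Multiplicative gradient \cite{ChuLi} & $(0,1)$ & $1$ & $T^{-1}$\\
Theorem~\ref{thm:main} & $[1/2,1)$ & $e^{(1/\alpha-1)\Cw}$ & $T^{-1-1/\alpha}$\\
Theorem~\ref{thm:main} & $(0,1/2]$ & $e^{(1/\alpha-1)\Cw}$ & $T^{-3}$\\ \hline
\end{tabular}
\caption{Error bounds, omitting logarithms and constants that depend on $\alpha$.}\label{tab}
\end{table}

For $\alpha\ge1/2$, the bound \eqref{eq:rate} reads $\tilde O\big(T^{-2}(e^{\Cw}/T)^{1/\alpha-1}\big)$. Up to logarithms, it is below $T^{-1}$ once $T>e^{(1-\alpha)\Cw}$ and below $T^{-2}$ once $T>e^{\Cw}$.

\subsubsection{Lower Bounds}
Call a deterministic algorithm \emph{label-blind} if it obeys the following rule: when two inputs have had equal entries in every gradient returned so far, the next query, or the output, gives them equal probabilities. Our algorithm is label-blind. So are the universal fast gradient method used in \cite{CTL} and the methods of \cite{ChuLi,LaiCheng}, all started at the uniform distribution.

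\begin{theorem}\label{thm:lower}
For each $\alpha\in(0,1)$ there are $c,T_0>0$ such that the following hold for $T\ge T_0$.
\begin{enumerate}[label=(\roman*)]
\item For every deterministic algorithm making $T$ queries, there is a CQ channel with $O(T)$ inputs and $\Cw\le\log2$ on which its output $p$ satisfies $\Cw-\IR(p,\W)\ge cT^{-3}$.
\item Let $\alpha>1/2$ and $\Lambda\in[1,T]$. There is a classical channel with $2T+2$ inputs and $c\Lambda\le e^{\Cw}\le\Lambda/c$ on which the output of every label-blind algorithm making $T$ queries satisfies
\[
\Cw-\IR(p,\W)\ge c\,e^{(1/\alpha-1)\Cw}\,T^{-1-1/\alpha}.
\]
\end{enumerate}
\end{theorem}

Thus the exponent in \eqref{eq:rate} is optimal among deterministic algorithms when $\alpha\le1/2$. When $\alpha>1/2$ and $e^{\Cw}\le T$, both the exponent and the prefactor are optimal among label-blind algorithms.

\section{Related Work}
Arimoto \cite{Arimoto76} obtained the rate $O(1/T)$ for classical channels. For CQ channels, Chu, Tseng, and Li \cite{CTL} showed that $\tg$ is H\"older smooth in the $\ell_1$-norm and applied Nesterov's universal method \cite{Nesterov15}. Their second algorithm, and the concurrent one of Lai and Cheng \cite{LaiCheng}, rest on smoothness relative to the entropy. Chu and Li \cite{ChuLi} later proved the bound $(2-\alpha)\log(n)/(\alpha T)$ for all $\alpha\in(0,1)$. Smoothness relative to the entropy does not by itself permit acceleration \cite{AO}, so faster methods need more structure.

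Rates beyond $T^{-2}$ on the $\ell_1$-ball are recent. Ouyang \cite{Ouyang} obtained $T^{-3}$ for quadratics by learning the Hessian. Since $\tg$ is quadratic at $\alpha=1/2$, the exponent $3$ at that order is anticipated by his work. Mart\'inez-Rubio et al.\ \cite{MBGM} and Loginov et al.\ \cite{Loginov} treat general convex functions that are smooth in a norm weaker than $\ell_1$. For a gradient that is $\nu$-H\"older in $\ell_2$, the rate is $\tilde O(T^{-1-2\nu})$. The $\ell_2$ H\"older constant of $\tg$, however, can grow polynomially with $n$. Moreover, for $\alpha>1/2$ the exponent $1+2\nu=2/\alpha-1$ is smaller than $1+1/\alpha$.

We use several existing ideas. The outer loop is a contracting proximal method \cite{DN}, with steps counted as by Monteiro and Svaiter \cite{MS}. Karmarkar, O'Carroll, and Sidford \cite{KOS1,KOS2} solve matrix games by updating a low-rank model whenever a smoothness test fails and reusing it across proximal steps; our inner loop follows this plan. Jiang and Mokhtari \cite{JM} combine quasi-Newton updates with acceleration. Log-determinant potentials for such updates go back to Byrd and Nocedal \cite{BN}, and ours is the S-divergence studied by Sra \cite{Sra}. One-sided gradient bounds derived from nonnegativity are familiar from packing linear programs \cite{AZO}. Our regularizer contains the play operator of hysteresis theory \cite{KP}. The lower bounds adapt the classical resisting-oracle and chain constructions \cite{NY,Nesterov18}, together with Tsirelson's use of anticommuting matrices \cite{Tsirelson}.

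The main difficulty here is the range $\alpha>1/2$. There the Hessian of $\tg$ is unbounded, varies with $p$, and can have a large trace even in the entropic geometry.

\section{Preliminaries}
This section fixes notation, recalls two matrix results, and removes the simplex constraint.

\subsection{Notations}
Operations and inequalities on vectors are coordinatewise, and a scalar in a vector expression stands for a multiple of the all-ones vector $\one$. We write $\norm{\cdot}_q$ for $\ell_q$-norms and Schatten norms, so $\norm{V_j}_r=1$ and $\norm{M(h)}_r\le\norm h_1$. For $P\succeq0$, let $\norm h_P^2=h^\top Ph$. The Bregman divergence of $f$ is $B_f(y,x)=f(y)-f(x)-\inner{\nabla f(x)}{y-x}$, and $\KL(y,x)=\inner{y}{\log(y/x)}-\inner{\one}{y-x}$.

The relation $a\lesssim b$ means $a\le Cb$ with $C$ depending only on $\alpha$. For matrices it refers to the semidefinite order. We write $a\asymp b$ if it holds in both directions. After restricting to the support of $\sum_jV_j$, we may assume $M(x)\succ0$ for $x>0$.

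If a symmetric matrix $X$ has nonnegative entries and $z>0$, the inequality of arithmetic and geometric means gives
\begin{equation}\label{eq:schur}
h^\top Xh\le\inner{Xz}{h^2/z}\qquad\text{for all }h\in\mathbb R^n.
\end{equation}

\subsection{Two Matrix Results}
\begin{lemma}[Ricard \cite{Ricard}]\label{lem:ricard}
Let $0<q\le r$. For $X,Y\succeq0$ in the unit ball of $\norm\cdot_r$, we have $\norm{X^q-Y^q}_{r/q}\le C\norm{X-Y}_r^{\min\{1,q\}}$, where $C$ depends only on $q$ and $r$.
\end{lemma}

\begin{lemma}[{Hein\"avaara \cite[Theorem 1.4]{Heinavaara}}]\label{lem:hein}
For Hermitian matrices $X,Y$, there is a positive measure $\mu$ on $\mathbb R^2$ with $\Tr|sX+s'Y|^r=\int|sa+s'b|^r\,d\mu(a,b)$ for all real $s,s'$.
\end{lemma}

\subsection{A Penalized Objective}
We work on the nonnegative orthant with
\[
F(x)=\alpha\Tr[M(x)^r]+\tfrac12(\inner{\one}{x}-2)^2 .
\]
Let $F_\star$ be its minimum, let $H=\nabla^2F$, and let $\Omega=\{x>0:\norm x_1\le8\}$. One query gives $F$ and $\nabla F$ at a point. The next lemma is proved in Appendix~\ref{app:F}.

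\begin{lemma}\label{lem:F}
\begin{enumerate}[label=(\alph*)]
\item On $\Omega$, we have $\norm{\nabla F(x)}_\infty\lesssim1$ and $\norm{\nabla F(x)-\nabla F(y)}_\infty\lesssim\norm{x-y}_1^\beta$.
\item For $x,y>0$, we have $B_F(x,y)\lesssim B_F(y,x)$. If $x'=x+\tau(x-y)>0$ with $\tau\in[0,2]$, then also $B_F(x',x)\lesssim B_F(y,x)$.
\item $F$ has a minimizer $x_\star$ with $\norm{x_\star}_1\le2$. If $F(x)-F_\star\le\epsilon\le1/8$, then $\tg(x/\norm x_1)-\tg_\star\le r2^r\epsilon$.
\end{enumerate}
\end{lemma}

\section{Splitting the Hessian}
This section states the structural property behind Theorem~\ref{thm:main}. The Hessian splits into a part $S$ with bounded diagonal and a part $E$ with nonnegative entries and small weighted row sums. The algorithm computes neither part.

\begin{lemma}\label{lem:split}
For every $N\ge1$, there are continuous maps $S,E$ from $\Omega$ to the positive semidefinite $n\times n$ matrices with the following properties.
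\begin{enumerate}[label=(\alph*)]
\item At every point, $S[j,j]\lesssim N^{1-\beta}$, $\ H\lesssim S+E$, and $S\lesssim H+E$.
\item $E(x)$ has nonnegative entries. If $x\le cy$ with $c\ge1$, then $E(y)\preceq c^2E(x)$.
\item If $\tau\ge0$ and $h+\tau x\ge0$, then, with $C$ depending only on $\alpha$,
\[
E(x)(h+\tau x)\le H(x)h+\tau N^{-\beta}+CN^{(1-\beta)/2}\norm h_{H(x)}.
\]
In particular, $E(x)x\le N^{-\beta}$.
\item If $x/4\le y\le4x$, then $\norm h_{S(y)}^2\lesssim\norm h_{S(x)}^2+\norm{x-y}_1\norm h_1^2$ for all $h$.
\item Let $x_0,\dots,x_m\in\Omega$ satisfy $x_t\ge(1-\theta_t)x_{t-1}$ with $\theta_t\in[0,1/2]$. For every diagonal $W\succ0$,
\[
\sum_{t=1}^m\norm{W^{1/2}(S(x_t)-S(x_{t-1}))W^{1/2}}_1\lesssim N^{1-\beta}\Tr[W]\Big(1+\sum_{t=1}^m\theta_t\Big).
\]
\end{enumerate}
\end{lemma}

The proof, in Appendix~\ref{app:split}, truncates the spectrum of each $V_j$ inside a resolvent integral. The lemma also explains the exponent. Relative to $\diag(x)^{-1}$, the matrix $E(x)$ has norm at most $N^{-\beta}$, while $S(x)$ has trace $O(N^{1-\beta})$ and hence only $O(N)$ eigenvalues above $N^{-\beta}$. Once those directions are learned, $N$ accelerated steps should give error $N^{-\beta}/N^2$.

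\section{Maximizing the Petz-R\'enyi Information}
This section presents the algorithm. An outer loop takes accelerated proximal steps, and an inner loop computes each step by a quasi-Newton method. For an integer $N$, set
\[
L=\log(nN^4),\qquad \phi=\frac1{nN^3},\qquad \eta=\frac1{80L},\qquad \rho=N^{-7},\qquad \bar A=\frac{c_0N^{2+\beta}}{L}.
\]
The constant $c_0=c_0(\alpha)\in(0,1/2]$ is fixed in Appendix~\ref{app:outer}. We assume that $N\ge320L$ and that $N$ exceeds a sufficiently large constant depending on $\alpha$. Lemma~\ref{lem:split} is applied with this $N$.

\subsection{Outer Loop: Accelerated Proximal Steps}
Besides the usual sequences $x_t$ and $z_t$, the method keeps a lagging copy $w_t$ of $z_t$. A coordinate of $w_t$ moves only when this is needed to stay within a factor $2$ of $z_t$.

\begin{itemize}
\item Initialize $x_{-1}=x_0=z_0=w_0=\one/n$, $A_0=L$, $\theta_0=1/N$, $a_0=L/N$, $g_0=\nabla F(x_0)$, and $\ell_0=-a_0g_0$.
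\item For $t=0,1,\dots$, as long as $A_t<\bar A$, do the following.
\begin{enumerate}
\item Compute $Q_t=N^{-2}+\inner{z_t}{\ell_t^2}+A_tB_F(x_{t-1},x_t)$ and
\begin{equation}\label{eq:step}
a_{t+1}=\min\bigg\{(1+\eta)a_t,\ \frac{A_t}{N},\ \frac{c_0}{L}\sqrt{\frac{A_t}{N^{1-\beta}Q_t}}\bigg\}.
\end{equation}
Set $A_{t+1}=A_t+a_{t+1}$ and $\theta_{t+1}=a_{t+1}/A_{t+1}$.
\item On the box $\mathcal Z_t=\{z:\phi\le z\le ez_t\}$, define
\[
y_t(z)=(1-\theta_{t+1})x_t+\theta_{t+1}z,\qquad \mathsf w_t(z)=\operatorname{median}\{z/2,\,w_t,\,2z\}.
\]
Let $R_t$ be the separable convex function with $R_t(z_t)=0$ and
\[
\nabla R_t(z)=\log(z/z_t)+\log(\mathsf w_t(z)/w_t).
\]
Let $\mathsf Z_t(g)=\argmin_{z\in\mathcal Z_t}\{a_{t+1}\inner gz+R_t(z)\}$.
\item Use the inner loop to find $g_{t+1}$ such that
\begin{equation}\label{eq:prox}
\norm{g_{t+1}-\nabla F(y_t(\mathsf Z_t(g_{t+1})))}_\infty\le\rho .
\end{equation}
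\item Set $z_{t+1}=\mathsf Z_t(g_{t+1})$, $x_{t+1}=y_t(z_{t+1})$, $w_{t+1}=\mathsf w_t(z_{t+1})$, and $\ell_{t+1}=\nabla R_t(z_{t+1})$.
\end{enumerate}
\item Output the last $x_t$, normalized to sum to one.
\end{itemize}

Each coordinate of $\nabla R_t$ vanishes at $z_t$ and is piecewise affine in $\log z$, with slopes $1$ and $2$. Hence $\mathsf Z_t$ has a closed form, and $R_t$ is $1$-strongly convex on $\mathcal Z_t$ in the norm given by $\diag(ez_t)^{-1}$.

Let $x^\circ$ minimize $F$ over $\{x\ge\phi\}$. Let $\bar E_t$ be the average of $E$ over the segment from $x_{t-1}$ to $x_t$. The next two lemmas are proved in Appendix~\ref{app:outer}. They apply to every initial segment of a run in which \eqref{eq:prox} has been met.

\begin{lemma}\label{lem:outer}
If $c_0$ is small enough, the following hold for each $t$.
\begin{enumerate}[label=(\roman*)]
\item $a_tg_t+\ell_t\ge0$, with equality in the coordinates where $z_t>\phi$.
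\item We have
\[
A_t(F(x_t)-F(x^\circ))+\norm{z_t}_1+\sum_{s=1}^t\Big(A_{s-1}B_F(x_{s-1},x_s)+\KL(z_s,z_{s-1})+\tfrac12\norm{w_s-w_{s-1}}_1\Big)\le10L .
\]
\item $-(1+\eta)a_tg_t\le\zeta_t$, where $\zeta_t=\frac14+\frac1{8L}\log(z_tw_t/\phi^2)\in[\frac14,\frac12]^n$.
\item If $t\ge1$, then $0\le a_t\theta_t\bar E_tz_t\le a_t(g_t-g_{t-1})+\eta$.
\end{enumerate}
Moreover, for $z\in\mathcal Z_t$, the point $y=y_t(z)$ satisfies
\begin{equation}\label{eq:region}
x_t,y\in\Omega,\qquad x_t/2\le y\le4x_t,\qquad\norm{y-x_t}_1\lesssim L/N .
\end{equation}
\end{lemma}

Part (iv) is used twice. It says that gradient entries fall slowly, so the upper bound in $\mathcal Z_t$ is never attained. It also controls $E$ in coordinates where $z_t$ is much larger than $x_t$.

\begin{lemma}\label{lem:count}
The number $m$ of outer iterations satisfies $m\lesssim NL^2$. In addition, $\sum_{t=1}^m\theta_t\le L$ and $\theta_t^{-2}\lesssim N^6$.
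\end{lemma}

\subsection{Inner Loop: Learning the Curvature}
We first round the weights $w_t$. Let $\hat w_0=w_0$. For $t\ge1$, let $J_t$ be the set of $j$ with $w_t[j]/\hat w_{t-1}[j]\notin[1/2,2]$. Let $\hat w_t$ equal $w_t$ on $J_t$ and $\hat w_{t-1}$ elsewhere. A new value $\hat w_t[j]$ is at most twice its distance from the old one. Lemma~\ref{lem:outer}(ii) therefore gives
\begin{equation}\label{eq:reset}
z_t/4\le\hat w_t\le4z_t,\qquad\sum_{t\ge1}\sum_{j\in J_t}\hat w_t[j]\le40L .
\end{equation}
The second bound is the purpose of the lagging copy.

Fix $t$, and put $\omega=a_{t+1}\theta_{t+1}=A_{t+1}\theta_{t+1}^2\le N^\beta/L$. Let $\lambda$ be the power of two in $[L/\omega,2L/\omega)$, so that $L^2N^{-\beta}\le\lambda\lesssim N^6$. Define
\[
D=\lambda\diag(\hat w_t)^{-1},\qquad G=S(x_t)+D,\qquad\psi(z)=\theta_{t+1}^{-2}F(y_t(z)).
\]
Note that $\nabla^2\psi(z)=H(y_t(z))$.

\begin{lemma}\label{lem:cond}
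There is $K=K(\alpha)\ge1$ such that $K^{-1}G\preceq\nabla^2\psi(z)+D\preceq KG$ for all $z\in\mathcal Z_t$.
\end{lemma}

For each possible value of $\lambda$, the algorithm stores a matrix $\Sigma_\lambda\succeq0$, initially zero. At the start of outer iteration $t\ge1$, the rows and columns in $J_t$ of every stored matrix are set to zero. Let $\kappa=100K^2$ and $k=\lceil C_1L^2\rceil$, with $C_1=C_1(\alpha)$ large. Writing $\Sigma=\Sigma_\lambda$, the inner loop repeats the following \emph{round}.

\begin{itemize}
\item Set $P=\Sigma+D$ and $u_0=z_t$. For $0\le i<k$, compute
\begin{equation}\label{eq:inner}
u_{i+1}=\argmin_{u\in\mathcal Z_t}\Big\{\inner{\nabla\psi(u_i)}{u}+\frac\kappa2\norm{u-u_i}_P^2+\frac1\omega R_t(u)\Big\}.
\end{equation}
\item If, for some $i$, the vectors $s=u_{i+1}-u_i$ and $q=\nabla\psi(u_{i+1})-\nabla\psi(u_i)$ satisfy $\inner qs>\frac\kappa2\norm s_P^2$, take the first such $i$, add $qq^\top/\inner qs$ to $\Sigma$, and start a new round.
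\item Otherwise, if, for some $i$, the vector $v=u_k-u_i$ satisfies $\norm v_\Sigma^2>\kappa\big(2B_\psi(u_k,u_i)+\norm v_D^2\big)$, take the first such $i$, subtract $\Sigma vv^\top\Sigma/(2\norm v_\Sigma^2)$ from $\Sigma$, and start a new round.
\item If neither test applies, return $g_{t+1}=\nabla F(y_t(u_k))$.
\end{itemize}

Both updates keep $\Sigma$ positive semidefinite. Once $\nabla\psi(u_i)$ is known, solving \eqref{eq:inner} requires no queries.

\begin{lemma}\label{lem:updates}
The total number of updates, over all outer iterations and all $\lambda$, is $\lesssim N$.
\end{lemma}

\begin{lemma}\label{lem:round}
If $C_1$ is large enough, a round without an update returns a vector satisfying \eqref{eq:prox}.
\end{lemma}

Lemmas~\ref{lem:cond}--\ref{lem:round} are proved in Appendix~\ref{app:inner}. At outer iteration $t$, their proofs use \eqref{eq:prox} only for earlier iterations, so they hold throughout the run by induction.

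\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:count}, \ref{lem:updates}, and \ref{lem:round}, there are $O(NL^2)$ rounds, and hence $O(NL^4)$ queries. Lemma~\ref{lem:F}(a) gives $F(x^\circ)\le F(x_\star+\phi\one)\le F_\star+O(N^{-3})$. The final iterate has $A_m\ge\bar A$, so Lemma~\ref{lem:outer}(ii) gives $F(x_m)-F_\star\lesssim L^2N^{-2-\beta}$.

Take $N=\lceil C_2\varepsilon^{-1/(2+\beta)}\log(n/\varepsilon)\rceil$ with $C_2=C_2(\alpha)$ large. Then $L=O((1+\log C_2)\log(n/\varepsilon))$, and our assumptions on $N$ hold. Lemma~\ref{lem:F}(c) gives $\tg(p)-\tg_\star\le\varepsilon$. Finally,
\[
\Cw-\IR(p,\W)=\frac1{r-1}\log\frac{\tg(p)}{\tg_\star}\le\frac{e^{(r-1)\Cw}}{r-1}\,\varepsilon ,
\]
and $2+\beta=\min\{3,1+r\}$.
\end{proof}

\begin{remark}\label{rem:cost}
It is enough to solve \eqref{eq:inner} to an objective error $\gamma$ that is a sufficiently small inverse polynomial in $N$. This adds $N^{O(1)}\sqrt\gamma$ to \eqref{eq:three} below and does not affect Lemma~\ref{lem:updates}. The matrix $\Sigma$ has rank $O(N)$, and Appendix~\ref{app:inner} shows $D\preceq P\lesssim N^2D$. An accelerated proximal gradient method in the norm $\norm\cdot_D$ therefore solves \eqref{eq:inner} with $\tilde O(nN^2)$ arithmetic operations and $\tilde O(nN)$ scalar convex minimizations. When $d\ge N$, this is within logarithmic factors of the cost $O(nd^2+d^3)$ of a query.
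\end{remark}

\section{Remarks}
Our algorithm commutes with permutations of the inputs, so it is label-blind. Theorem~\ref{thm:lower} is proved in Appendix~\ref{app:lower}. For $\alpha>1/2$ and unrestricted deterministic algorithms, our results place the optimal exponent in $[1+1/\alpha,3]$ but do not determine it. We prove no lower bound for randomized algorithms, or for algorithms that read the states directly.

Like the earlier bounds in Table~\ref{tab}, ours is of interest when $T$ is at most about $n$; beyond that, cutting-plane methods converge linearly. For small $T$ and large capacity, the bound of \cite{ChuLi} is better, and running both methods gives the smaller of the two. We have not optimized the logarithms or the dependence on $\alpha$, and we make no claim about practical performance.

\appendix

\section{Proof of Lemma~\ref{lem:F}}\label{app:F}
(a) We have $\nabla F(x)[j]=\Tr[M(x)^{r-1}V_j]+\inner\one x-2$. Apply H\"older's inequality and Lemma~\ref{lem:ricard} with $q=r-1$, after scaling. For $r\le2$, this is the argument of \cite[Lemma 4.1]{CTL}.

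(b) Both claims hold for the quadratic penalty. For the trace term, apply Lemma~\ref{lem:hein} to $M(x)$ and $M(y)$. Convexity permits differentiation under the integral. Each Bregman divergence along the line through $x$ and $y$ is then the $\mu$-integral of the corresponding divergence of the scalar function $\alpha|\cdot|^r$. By homogeneity, Taylor's theorem, and compactness, the scalar divergence between $b$ and $a$ is
\[
\asymp(|a|+|b|)^{r-2}(a-b)^2\asymp(|a|+|a-b|)^{r-2}(a-b)^2.
\]
The first expression is symmetric. The second increases with $|a-b|$, and it grows by a bounded factor when $|a-b|$ doubles.

(c) Let $\varphi(\sigma)=\alpha\sigma^r\tg_\star+\frac12(\sigma-2)^2$. For $p\in\Delta_n$,
\[
F(\sigma p)=\varphi(\sigma)+\alpha\sigma^r(\tg(p)-\tg_\star).
\]
The function $\varphi$ is $1$-strongly convex, and its minimizer lies in $[1,2]$ because $0<\tg_\star\le1$. Thus $F(\sigma p)-F_\star\le\epsilon\le1/8$ forces $\sigma\ge1/2$ and $\alpha\sigma^r(\tg(p)-\tg_\star)\le\epsilon$. \qed

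\section{Proof of Lemma~\ref{lem:split}}\label{app:split}
We will use the following consequence of the triangle inequality:
\begin{equation}\label{eq:var}
0\preceq X\preceq(1+\epsilon)Y\quad\Longrightarrow\quad\norm{X-Y}_1\le\Tr Y-\Tr X+2\epsilon\Tr Y .
\end{equation}

\paragraph{The case $r<2$.}
Here $\beta=r-1$. Let $c_\beta=\sin(\pi\beta)/\pi\le\min\{\beta,1-\beta\}$ and $Y_s=(M(x)+sI)^{-1}$. For Hermitian-valued functions $U,U'$ of $s>0$, define the inner product
\[
\inner U{U'}_x=c_\beta\int_0^\infty s^\beta\Tr[U(s)Y_sU'(s)Y_s]\,ds .
\]
It is nonnegative when $U$ and $U'$ take positive semidefinite values. Differentiating the identity $M^\beta=c_\beta\int_0^\infty s^{\beta-1}(I-sY_s)\,ds$ gives $H(x)[i,j]=\inner{V_i}{V_j}_x+1$.

Let $V_j^>(s)$ be the part of $V_j$ with eigenvalues above $Ns$, and let $V_j^\le(s)=V_j-V_j^>(s)$. These functions do not depend on $x$. Define
\[
S(x)[i,j]=\inner{V_i^\le}{V_j^\le}_x+1,\qquad E(x)[i,j]=\inner{V_i^>}{V_j^>}_x .
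\]
Let $\nu$ run over the positive eigenvalues of $V_j$, so that $\sum\nu^{1+\beta}=1$. Since $Y_s\preceq I/s$ and $Y_sM(x)Y_s\preceq I/s$,
\begin{align}
\inner{V_j^\le}{V_j^\le}_x&\le c_\beta\sum_\nu\nu^2\int_{\nu/N}^\infty s^{\beta-2}\,ds\le N^{1-\beta},\label{eq:small}\\
\inner{V_j^>}{M(x)}_x&\le c_\beta\sum_\nu\nu\int_0^{\nu/N}s^{\beta-1}\,ds\le N^{-\beta}.\label{eq:big}
\end{align}
The triangle inequality gives $H\preceq2(S+E)$ and $S\preceq2(H+E)$. With \eqref{eq:small}, this proves (a).

If $x\le cy$ with $c\ge1$, then $(M(y)+sI)^{-1}\preceq c(M(x)+sI)^{-1}$. For Hermitian $U$, the quantity $\Tr[UYUY]$ is monotone in $Y\succeq0$. Hence $E(y)\preceq c^2E(x)$ and $S(y)\preceq c^2S(x)$, which proves (b) and (d). In the setting of (e), we obtain $S(x_t)\preceq(1-\theta_t)^{-2}S(x_{t-1})\preceq(1+6\theta_t)S(x_{t-1})$. Conjugate by $W^{1/2}$, apply \eqref{eq:var}, and sum. The trace differences telescope, and every trace is $\lesssim N^{1-\beta}\Tr W$. This proves (e).

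For (c), the vector $h+\tau x$ and the numbers $\inner{V_j^>}{V_i^\le}_x$ are nonnegative. Therefore
\begin{align*}
\big(E(x)(h+\tau x)\big)[j]&\le\inner{V_j^>}{M(h+\tau x)}_x\\
&=(H(x)h)[j]+\tau\inner{V_j^>}{M(x)}_x-\big(\inner{V_j^\le}{M(h)}_x+\inner\one h\big).
\end{align*}
By the Cauchy-Schwarz inequality, the last bracket has absolute value at most $\sqrt{S(x)[j,j]}\,\norm h_{H(x)}$. Now use \eqref{eq:small} and \eqref{eq:big}.

\paragraph{The case $r\ge2$.}
Here $\beta=1$. Set $E=0$, and define $S$ by
\[
\norm h_{S(x)}^2=\Tr[M(x)^{r-2}M(h)^2]+\inner\one h^2 .
\]
In an eigenbasis of $M(x)$ with eigenvalues $\nu_a$, the Daleckii-Krein formula reads
\[
\norm h_{H(x)}^2=\sum_{a,b}\frac{\nu_a^{r-1}-\nu_b^{r-1}}{\nu_a-\nu_b}\,|M(h)_{ab}|^2+\inner\one h^2 .
\]
The divided difference is $\asymp\nu_a^{r-2}+\nu_b^{r-2}$, so $H\asymp S$. H\"older's inequality gives $S[j,j]\le8^{r-2}+1$. This proves (a), and (b) is trivial. Part (c) follows from $|(Hh)[j]|\le\sqrt{H[j,j]}\,\norm h_H$.

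If $r\le3$, the power $r-2$ is operator monotone, so $y\le cx$ with $c\ge1$ implies $S(y)\preceq cS(x)$. This gives (d). It also gives $S(x_{t-1})\preceq(1+2\theta_t)S(x_t)$, and (e) follows from \eqref{eq:var} as before.

If $r>3$, let $\Xi=M(x)^{r-2}-M(y)^{r-2}$, and define $S'$ by $\norm h_{S'}^2=\Tr[|\Xi|M(h)^2]$. Then $\pm(S(x)-S(y))\preceq S'$. By Lemma~\ref{lem:ricard},
\[
\norm h_{S'}^2\le\norm\Xi_{r/(r-2)}\norm h_1^2\lesssim\norm{x-y}_1\norm h_1^2 .
\]
This gives (d), and also $\norm{W^{1/2}(S(x)-S(y))W^{1/2}}_1\le\Tr[WS']\lesssim\norm{x-y}_1\Tr W$. Part (e) follows by summing $\norm{x_t-x_{t-1}}_1\le\norm{x_t}_1-\norm{x_{t-1}}_1+16\theta_t$. \qed

\section{Proofs for the Outer Loop}\label{app:outer}
\begin{proof}[Proof of Lemma~\ref{lem:outer}]
Implied constants in this proof do not depend on $c_0$. By construction,
\[
\theta_t\le1/N,\qquad\theta_{t+1}\le(1+\eta)\theta_t,\qquad\theta_tz_t\le x_t,\qquad x_t\ge\phi,\qquad A_t\le2\bar A\le N^3 .
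\]
In particular, all terms in (ii) are nonnegative. Since $F(x^\circ)\le F(x_0)\le3/2$, we have $\norm{x^\circ}_1\le4$.

We use induction. At $t=0$, parts (i)--(iii) hold because $g_0\in[-1,0]^n$. Assume (i)--(iv) up to time $t$, and write $a=a_{t+1}$ and $\theta=\theta_{t+1}$.

\emph{Step 1: the region.}
By (ii), $F(x_t)\le23/2$, so $\norm{x_t}_1\le7$. Every $z\in\mathcal Z_t$ satisfies $\norm z_1\le10eL\le N-4$ and $\theta z\le e(1+\eta)\theta_tz_t\le3x_t$. This proves \eqref{eq:region}. Each coordinate of $w_{t+1}$ lies between those of $w_t$ and $z_{t+1}$, so $z_{t+1},w_{t+1}\in[\phi,N]^n$. As $\log(N/\phi)=L$, the vector $\zeta_{t+1}$ lies in the stated range.

\emph{Step 2: the new step is controlled by $Q_t$.}
Let $\delta=z_{t+1}-z_t$. Comparing $z_{t+1}$ with $z_t$ in the definition of $\mathsf Z_t$ gives $a\inner{g_{t+1}}\delta\le-R_t(z_{t+1})$. Part (i) gives $\inner{a_tg_t+\ell_t}\delta\ge0$. Hence
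\[
a\inner{g_{t+1}-g_t}\delta\le\frac a{a_t}\inner{\ell_t}\delta-\frac1{2e}\inner{1/z_t}{\delta^2}\le2\inner{z_t}{\ell_t^2}.
\]
Replacing $g_t$ and $g_{t+1}$ by the true gradients costs at most $2a\rho\norm\delta_1\le N^{-2}$. Put $\hat x=y_t(z_t)$, so that $a\delta=A_{t+1}(x_{t+1}-\hat x)$. The three-point identity yields
\[
B_F(x_{t+1},x_t)\le B_F(\hat x,x_t)+\inner{\nabla F(x_{t+1})-\nabla F(x_t)}{x_{t+1}-\hat x}\le B_F(\hat x,x_t)+2Q_t/A_t .
\]
Now $\hat x=x_t+\tau(x_t-x_{t-1})$ with $\tau=\theta(1-\theta_t)/\theta_t\le2$. Both parts of Lemma~\ref{lem:F}(b) then give
\begin{equation}\label{eq:apriori}
B_F(x_{t+1},x_t)+B_F(x_t,x_{t+1})\lesssim Q_t/A_t .
\end{equation}

\emph{Step 3: part (iv).}
Let $h=x_{t+1}-x_t=\theta(z_{t+1}-x_t)$. Every $x$ on the segment from $x_t$ to $x_{t+1}$ satisfies $h+2\theta x\ge\theta z_{t+1}$. Apply Lemma~\ref{lem:split}(c) with $\tau=2\theta$ and average over the segment. The average of $\norm h_{H(x)}^2$ is the left side of \eqref{eq:apriori}. Since $E$ has nonnegative entries,
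\[
0\le a\theta\bar E_{t+1}z_{t+1}\le a(g_{t+1}-g_t)+2a\rho+2a\theta N^{-\beta}+C'a\sqrt{N^{1-\beta}Q_t/A_t}
\]
for some $C'=C'(\alpha)$. We have $a\theta\le2\bar A/N^2$. By \eqref{eq:step}, the last three terms sum to at most $2N^{-4}+(4+C')c_0/L$. We fix $c_0=1/(160(4+C'))$, which makes this sum at most $\eta$.

\emph{Step 4: parts (i) and (iii).}
Fix $j$ and let $v=-ag_{t+1}[j]$. By Step 3, part (iii) at time $t$, and $a\le(1+\eta)a_t$,
\[
v\le-ag_t[j]+\eta\le\zeta_t[j]+\eta<1 .
\]
If $z_{t+1}[j]=ez_t[j]$, the optimality condition for $\mathsf Z_t$ would give $v\ge\ell_{t+1}[j]\ge1$. So the upper bound is not attained, and the optimality condition is exactly (i). In particular, $\ell_{t+1}[j]\ge v$.

If $v\le1/5$, then $(1+\eta)v\le1/4\le\zeta_{t+1}[j]$. Otherwise,
\[
\zeta_{t+1}[j]=\zeta_t[j]+\frac{\ell_{t+1}[j]}{8L}\ge\zeta_t[j]+2\eta\ge v+\eta\ge(1+\eta)v .
\]
This proves (iii).

\emph{Step 5: part (ii).}
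Let $1\le s\le t+1$. Convexity, the identity $A_sx_s=A_{s-1}x_{s-1}+a_sz_s$, and (i) give
\begin{align*}
&A_sF(x_s)-A_{s-1}F(x_{s-1})-a_sF(x^\circ)+A_{s-1}B_F(x_{s-1},x_s)\\
&\qquad\le a_s\inner{\nabla F(x_s)}{z_s-x^\circ}\le\inner{\ell_s}{x^\circ-z_s}+a_s\rho N .
\end{align*}
In coordinates where $w$ increases, $z_s=2w_s$. Where it decreases, $z_s=w_s/2$. Since $w_s\log(w_s/w_{s-1})\ge w_s-w_{s-1}$, in both cases
\[
z_s\log(w_s/w_{s-1})\ge(w_s-w_{s-1})+\tfrac12|w_s-w_{s-1}| .
\]
It follows that
\[
\inner{\ell_s}{z_s}\ge\KL(z_s,z_{s-1})+\tfrac12\norm{w_s-w_{s-1}}_1+\norm{z_s+w_s}_1-\norm{z_{s-1}+w_{s-1}}_1 .
\]
Also $\sum_{s=1}^{t+1}\ell_s=\log(n^2z_{t+1}w_{t+1})\le2L$. Summing over $s$ bounds the left side of (ii) by $\frac32L+2+8L+1\le10L$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Suppose that $a_1,\dots,a_m$ have been computed. Then $\sum_{t=1}^m\theta_t\le\log(A_m/A_0)\le L$.

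For $t\ge1$ we have $|\ell_t|\le2|\log(z_t/z_{t-1})|$, and $u\log^2u\lesssim u\log u-u+1$ on $(0,e]$. Hence $\inner{z_t}{\ell_t^2}\lesssim\KL(z_t,z_{t-1})$. Since $Q_0\le1$, Lemma~\ref{lem:outer}(ii) gives $\sum_{t<m}Q_t\lesssim L+mN^{-2}$.

Next, $1/\theta_{t+1}=1+A_t/a_{t+1}$. If the first term attains the minimum in \eqref{eq:step}, this is at most $(1-\eta/2)/\theta_t$, because $\theta_t\le\eta/4$. Including the other two cases, and using $A_t<\bar A$, we get
\[
\theta_{t+1}^{-2}\le(1-\eta/2)\theta_t^{-2}+O(N^2+LN^3Q_t).
\]
Summing gives $\sum_{t=1}^m\theta_t^{-2}\lesssim L(mN^2+L^2N^3)$. By H\"older's inequality,
\[
m^3\le\Big(\sum_{t=1}^m\theta_t\Big)^2\sum_{t=1}^m\theta_t^{-2}\lesssim L^3N^2m+L^5N^3 .
\]
Thus $m\lesssim NL^2$, and then $\theta_t^{-2}\lesssim L^3N^3\le N^6$.
\end{proof}

\section{Proofs for the Inner Loop}\label{app:inner}
By \eqref{eq:reset}, $D\asymp(L/\omega)\diag(z_t)^{-1}$. The Cauchy-Schwarz inequality gives
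\begin{equation}\label{eq:l1}
\norm h_1^2\le\lambda^{-1}\norm{\hat w_t}_1\norm h_D^2\lesssim(N/L)\norm h_D^2 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:cond}]
Let $y=y_t(z)$. We first show that $E(y)\lesssim D$. Let $\mathcal J=\{j:z_t[j]>x_t[j]\}$, which is empty if $t=0$. Since $E(y)\succeq0$ and $D$ is diagonal, it suffices to consider vectors $h$ supported on $\mathcal J$ or on its complement.

If $h$ is supported off $\mathcal J$, then Lemma~\ref{lem:split}(b), (c) and \eqref{eq:schur} give
\[
\norm h_{E(y)}^2\le4\norm h_{E(x_t)}^2\le4N^{-\beta}\inner{1/x_t}{h^2}\le4N^{-\beta}\inner{1/z_t}{h^2}\lesssim\norm h_D^2 .
\]

For $j\in\mathcal J$ we have $z_t[j]>\phi$. Lemma~\ref{lem:outer}(i) gives $a_tg_t[j]=-\ell_t[j]\le2L$, and (iii) gives $-a_tg_{t-1}[j]\le1/2$. By (iv), $a_t\theta_t(\bar E_tz_t)[j]\le3L$. Every point on the segment from $x_{t-1}$ to $x_t$ is at most $2x_t\le4y$, so $E(y)\preceq16\bar E_t$. Also $\omega\le2a_t\theta_t$. For $h$ supported on $\mathcal J$, inequality \eqref{eq:schur} now gives
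\[
\norm h_{E(y)}^2\lesssim(L/\omega)\inner{1/z_t}{h^2}\lesssim\norm h_D^2 .
\]

Thus $E(y)\lesssim D$, and Lemma~\ref{lem:split}(a) yields $H(y)+D\asymp S(y)+D$. Finally, apply Lemma~\ref{lem:split}(d) in both directions. By \eqref{eq:region} and \eqref{eq:l1}, its additive term is $\lesssim\norm h_D^2$. Hence $S(y)+D\asymp S(x_t)+D$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:updates}]
For positive definite $P$ and $G$, let
\[
\Psi(P,G)=\log\det\frac{P+G}2-\frac12\log\det P-\frac12\log\det G\ \ge0 .
\]
Fix $\lambda$. At every time, whether or not this $\lambda$ is in use, we track $\Psi(P,G)$ with $D=\lambda\diag(\hat w_t)^{-1}$, $P=\Sigma_\lambda+D$, and $G=S(x_t)+D$.

\emph{Each update lowers $\Psi$ by at least $1/5$.}
Adding $cbb^\top$ to $P$ changes $\Psi$ by
\[
\log\big(1+c\,b^\top(P+G)^{-1}b\big)-\tfrac12\log\big(1+c\,b^\top P^{-1}b\big).
\]
In the first update, $c=1$ and $b=q/\sqrt{\inner qs}$. Here $q=\bar Hs$ for an average $\bar H$ of Hessians of $\psi$. Thus $bb^\top\preceq\bar H\preceq KG$, and $b^\top(P+G)^{-1}b\le K$. On the other hand, $b^\top P^{-1}b\ge\inner bs^2/\norm s_P^2>\kappa/2$. The change is at most $\log(2K)-\frac12\log(50K^2)<-1$.

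In the second update, $c=-1/2$ and $b=\Sigma v/\norm v_\Sigma$, so $b^\top P^{-1}b\le1$. The number $2B_\psi(u_k,u_i)$ is a weighted average of $v^\top\nabla^2\psi\,v$ along a segment. Lemma~\ref{lem:cond} and the test therefore give $\norm v_D^2\le\norm v_G^2\le\norm v_\Sigma^2/100$. Hence $b^\top(P+G)^{-1}b\ge\norm v_\Sigma^2/\norm v_{P+G}^2\ge0.9$. The change is at most $\log0.55+\frac12\log2<-1/5$.

\emph{Changing $S$.}
In passing from $t-1$ to $t$, first replace $S(x_{t-1})$ by $S(x_t)$. The gradient of $\Psi$ in $G$ is $(P+G)^{-1}-\frac12G^{-1}$, which lies between $-\frac12D^{-1}$ and $\frac12D^{-1}$. Let $W=\diag(\max_t\hat w_t)$, where the maximum is over the part of the run under consideration. By \eqref{eq:reset}, $\Tr W\lesssim L$. The increase in $\Psi$ is at most
\[
\frac1{2\lambda}\norm{W^{1/2}(S(x_t)-S(x_{t-1}))W^{1/2}}_1 .
\]
By Lemma~\ref{lem:split}(e) and Lemma~\ref{lem:count}, these increases sum to $\lesssim N^{1-\beta}L^2/\lambda$.

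\emph{Resetting coordinates.}
Next, change $\hat w$ on $J=J_t$ and erase the corresponding rows and columns of $\Sigma_\lambda$. Denote the new matrices by $P',G',D'$. The principal submatrices on the complement $J^c$ do not change.

Factor each determinant in $\Psi$ into the determinant of its $J^c$ block and that of the Schur complement on $J$. Before the reset, the Schur complements contribute a nonnegative amount, because the Schur complement is concave and $\log\det$ is concave and increasing. After the reset, the Schur complement of $P'$ equals $D'_{JJ}$, that of $G'$ is at least $D'_{JJ}$, and that of $(P'+G')/2$ is at most $D'_{JJ}+\frac12S(x_t)_{JJ}$. So $\Psi$ increases by at most
\[
\tfrac12\Tr\big[(D'_{JJ})^{-1}S(x_t)_{JJ}\big]\lesssim\frac{N^{1-\beta}}\lambda\sum_{j\in J}\hat w_t[j].
\]
Taking $J=\{1,\dots,n\}$ bounds the initial value of $\Psi$ in the same way. By \eqref{eq:reset}, these amounts sum to $\lesssim N^{1-\beta}L/\lambda$.

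Since $\Psi\ge0$, the number of updates to $\Sigma_\lambda$ is $\lesssim N^{1-\beta}L^2/\lambda$. Summing over the powers of two $\lambda\ge L^2N^{-\beta}$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
We begin with a crude bound on $P$. Only updates of the first kind increase $\Tr[D^{-1}\Sigma]$. Each increases it by $b^\top D^{-1}b\le K(1+\Tr[D^{-1}S(x_t)])\lesssim N$. Lemma~\ref{lem:updates} then gives $P\lesssim N^2D$. Therefore
\begin{equation}\label{eq:diam}
\norm{u-u'}_P^2\lesssim N^2\lambda L\lesssim N^9\qquad\text{for all }u,u'\in\mathcal Z_t .
\end{equation}

Let $\Phi=\psi+R_t/\omega$. The function $R_t/\omega$ is $\mu$-strongly convex in $\norm\cdot_D$ on $\mathcal Z_t$, with $\mu=1/(8eL)$. As the first test does not apply, $B_\psi(u_{i+1},u_i)\le\inner qs\le\frac\kappa2\norm s_P^2$. Strong convexity of the objective in \eqref{eq:inner} then gives, for all $u\in\mathcal Z_t$,
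\begin{equation}\label{eq:three}
\Phi(u_{i+1})+\tfrac12\norm{u-u_{i+1}}_{\kappa P+\mu D}^2\le\Phi(u)-B_\psi(u,u_i)+\tfrac\kappa2\norm{u-u_i}_P^2 .
\end{equation}
Taking $u=u_i$ shows that $\Phi(u_i)$ is nonincreasing.

Let $d_i=\norm{u_k-u_i}_{\kappa P+\mu D}^2$. As the second test does not apply,
\[
d_i\le2\kappa^2\big(2B_\psi(u_k,u_i)+\norm{u_k-u_i}_D^2\big).
\]
Taking $u=u_k$ in \eqref{eq:three}, we obtain
\[
d_{i+1}\le d_i-2B_\psi(u_k,u_i)-\mu\norm{u_k-u_i}_D^2\le\Big(1-\frac\mu{2\kappa^2}\Big)d_i .
\]
Hence $\norm{u_k-u_{k-1}}_P^2\le d_{k-1}\lesssim N^9e^{-\mu(k-1)/(2\kappa^2)}$.

Let $u_\star$ minimize $\Phi$ on $\mathcal Z_t$. Taking $u=u_\star$ and $i=k-1$ in \eqref{eq:three}, and using \eqref{eq:diam}, gives
\[
\mu\norm{u_\star-u_k}_D^2\le\kappa\big(\norm{u_\star-u_{k-1}}_P^2-\norm{u_\star-u_k}_P^2\big)\lesssim N^{9/2}\norm{u_k-u_{k-1}}_P .
\]
By \eqref{eq:l1}, a sufficiently large $C_1$ ensures $\epsilon:=\norm{u_\star-u_k}_1\le N^{-12/\beta^2}$.

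The optimality condition for $u_\star$ says that $u_\star=\mathsf Z_t(g_\star)$, where $g_\star=\nabla F(y_t(u_\star))$. Lemma~\ref{lem:F}(a) gives $\norm{g_{t+1}-g_\star}_\infty\lesssim\epsilon^\beta$. Each coordinate of $\log\mathsf Z_t(g)$ is $a_{t+1}$-Lipschitz in the corresponding coordinate of $g$. Hence $\norm{\mathsf Z_t(g_{t+1})-u_k}_1\lesssim N^4\epsilon^\beta$. Applying Lemma~\ref{lem:F}(a) once more, the left side of \eqref{eq:prox} is $\lesssim N^4\epsilon^{\beta^2}\le N^{-8}$. For large $N$, it is therefore at most $\rho$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\paragraph{Part (i).}
Let $G$ be a real positive semidefinite $n\times n$ matrix with unit diagonal. It is the Gram matrix of unit vectors $\xi_1,\dots,\xi_n\in\mathbb R^n$. Take pairwise anticommuting Hermitian unitaries $\Gamma_1,\dots,\Gamma_n$ on $\mathbb C^d$, with $d=2^n$, and set
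\[
\W(j)=\frac1d\Big(I+\sum_i\xi_j[i]\Gamma_i\Big).
\]
Each $\W(j)$ is $2/d$ times a projection of rank $d/2$. It follows that, for $p\ge0$,
\[
\tg(p)=\Big(\frac{\inner\one p+s}2\Big)^r+\Big(\frac{\inner\one p-s}2\Big)^r,\qquad s^2=p^\top Gp .
\]
Thus $\nabla\tg(p)$ is determined by $p$ and $Gp$. On $\Delta_n$ we have $2^{1-r}\le\tg\le1$, so $\Cw\le\log2$. There, the derivative of $\tg$ with respect to $s^2$ is bounded below by a positive constant depending on $r$. It therefore suffices to force an error $\gtrsim T^{-3}$ in $p^\top Gp$.

Let $k=4T+4$ and $\gamma=1/(8k^2)$. Identify the inputs with the $4k-1$ signed coordinate vectors of $\mathbb R^k\times\mathbb R^k$ other than $-e_1$. Let $(u,v)$ be the $p$-weighted sum of these vectors. For an orthogonal $k\times k$ matrix $U$, define $G$ by
\[
2p^\top Gp=\tfrac12\norm{u-v}_2^2+\tfrac12\norm{u-Uv}_2^2+\inner\one p^2-2\gamma u[1]\inner\one p+2\gamma u[1]^2 .
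\]
This matrix is positive semidefinite and has unit diagonal. The vector $Gp$ is determined by $p$, $Uv$, and $U^\top u$.

We construct an orthonormal basis $(b_i)_{i\in\mathbb Z_k}$ with $b_0=e_1$, and set $Ub_i=b_{i+1}$. Suppose that $t$ queries have been answered and the $b_i$ with $|i|\le2t$ are fixed. Given the next query, choose $b_{\pm(2t+1)}$ so that its $u$ and $v$ lie in the span of $\{b_i:|i|\le2t+1\}$. Then choose $b_{\pm(2t+2)}$ arbitrarily. These choices determine the answer. After $T$ queries, choose $b_{\pm(2T+1)}$ in the same way for the output. The one remaining vector $b_{k/2}$ is then orthogonal to the output's $u$.

Write $u_i,v_i$ for the coordinates of the output in this basis. The sequence $u_0,v_0,u_1,v_1,\dots,u_{k/2}$ goes from $u[1]$ to $0$ in $k$ steps. Hence $\norm{u-v}_2^2+\norm{u-Uv}_2^2\ge u[1]^2/k$, and
\[
2p^\top Gp-1\ge\frac{u[1]^2}{2k}-2\gamma u[1]\ge-\frac\gamma{4k}.
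\]
Now consider $u=v=\frac1{2k}\sum_ib_i$. This pair has $\ell_1$-norm at most $1$ and $u[1]=1/(2k)>0$. It therefore arises from some $p'\in\Delta_n$, with any unused mass split equally between two opposite inputs. For this distribution,
\[
2p'^\top Gp'-1=-\frac\gamma k+\frac\gamma{2k^2}\le-\frac{3\gamma}{4k}.
\]
The error in $p^\top Gp$ is at least $1/(32k^3)$.

\paragraph{Part (ii).}
Here $\beta=r-1<1$. Set
\[
n=2T+2,\qquad \pi_0=\tfrac12\Lambda^{-\beta},\qquad\delta=\tfrac\beta{16}n^{-1-\beta},\qquad\gamma=\frac\delta{r\pi_0}\le\frac1n .
\]
Index the inputs by $\mathbb Z_n$. Input $j$ produces each of the outputs $j$ and $j+1$ with probability $(1-\pi_0)/2$. For $j\ne0$, the remaining probability $\pi_0$ goes to an erasure symbol. Input $0$ is erased with probability $\pi_0(1-\gamma)^r$, and its remaining probability goes to a symbol of its own. Then
\[
\tg(p)=\pi_0\big(\inner\one p-\gamma p[0]\big)^r+\pi_0\big(1-(1-\gamma)^r\big)p[0]^r+\frac{1-\pi_0}2\sum_{i\in\mathbb Z_n}q_i^r,
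\]
where $q_i=p[i-1]+p[i]$.

Let $|j|$ be the cyclic distance from $j$ to $0$. If $p$ is constant on $\{|j|\ge t\}$, then $\nabla\tg(p)$ is constant on $\{|j|\ge t+1\}$. The first query of a label-blind algorithm is uniform. By induction, its output $p$ is constant on $\{|j|\ge T\}$, so $p[T]=p[T+1]=q_{T+1}/2$. Let $\sigma=\sum_i|q_i-2/n|$. Passing from $T$ down to $0$ gives $|p[0]-1/n|\le\sigma$.

On $\{q>0:\sum_iq_i=2\}$, we have $\sum_iq_i^{2-r}\le2n^\beta$. By the Cauchy-Schwarz inequality, the function $\sum_iq_i^r$ is $\frac\beta2n^{-\beta}$-strongly convex there in the $\ell_1$-norm. Put $\tg_0=\pi_0+\frac{1-\pi_0}2\,n(2/n)^r$. Since $(1-\pi_0)/2\ge1/4$, the output satisfies
\[
\tg(p)\ge\tg_0-\delta p[0]+n\delta\sigma^2\ge\tg_0-\frac\delta n-\delta\sigma+n\delta\sigma^2\ge\tg_0-\frac{5\delta}{4n}.
\]
The uniform distribution on the even inputs has $q_i=2/n$ for all $i$. Using $(1-s)^r\le1-rs+s^2$ on $[0,1]$, we get, for large $T$,
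\[
\tg_\star\le\tg_0-\frac{2\delta}n+\pi_0\Big(\frac{2\gamma}n\Big)^2+\delta\Big(\frac2n\Big)^r\le\tg_0-\frac{7\delta}{4n}.
\]
Hence $\tg(p)-\tg_\star\ge\delta/(2n)$. Moreover, $\pi_0/4\le\tg_\star\le\tg_0\le5\pi_0$, so $e^{\Cw}\asymp\Lambda$. As $\delta/(2n)\le\tg_\star$, we conclude that
\[
\Cw-\IR(p,\W)\ge\frac1\beta\log\Big(1+\frac\delta{2n\tg_\star}\Big)\gtrsim e^{\beta\Cw}\,T^{-2-\beta}.
\]
This completes the proof. \qed

\end{document}
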